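\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,fullpage}
\usepackage[sort&compress]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{On The Optimal Convex Regularizer for A Cardinality Constrained Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlapped cardinality constraints can express any prior knowledge about a support that is preserved under taking subsets. One can exploit them by projecting onto the nonconvex feasible set, or by minimizing a convex regularizer. The second approach has been known to match the sample complexity of the first only for special structures. We show that it can always do so, and we find its sharp threshold. If the constraints allow $e^H$ supports, each of size at most $k$, then there is a norm whose minimization recovers any given feasible vector from $2H+O(\sqrt{kH})$ Gaussian measurements. For every system of constraints, no convex function does better. The same norm gives uniform and stable recovery from $O(H)$ measurements, which is optimal among all matrices and decoders. When $H/k\to\infty$, its proximal operator attains the minimax denoising risk, which we show is $(2+o(1))\sigma^2H$. The general construction is not efficient. For the Three-view Cardinality Structure, however, a weighted $\ell_1$ norm computable in polynomial time attains the same threshold and risk. The existence result extends to every finite union of subspaces.
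\end{abstract}

\section{Introduction}

Prior knowledge about a sparse vector often takes the form of budgets, which limit the number of nonzeros in given groups of coordinates. For a family $\G$ of subsets of $[p]$ and positive integers $s^g$, the feasible set is
\begin{equation}
\Omega=\Omega(\G,s):=\{w\in\R^p:\ \|w_g\|_0\le s^g\quad\forall g\in\G\}. \label{eq:omega}
\end{equation}
The purpose of such constraints is to reduce the number $n$ of observations $b=X\bar w\in\R^n$ that are needed to recover $\bar w\in\Omega$.

One approach enforces \eqref{eq:omega} by repeatedly projecting onto $\Omega$. \citet{yang2017} showed that this projection is a linear program for the Three-view Cardinality Structure (TVCS), in which $\G$ consists of $[p]$ and two families of pairwise disjoint groups. The other approach chooses a convex function $R$ and solves
\begin{equation}
\min_{w\in\R^p}\ R(w)\qquad\text{subject to}\quad Xw=b. \label{eq:convex}
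\end{equation}
In the experiments of Yang et al., projection outperformed the convex method with which it was compared. This raises two questions. How many observations do overlapped constraints save? Does a convex method have to give up part of the saving? We answer both for every $\G$ and $s$, in terms of the following quantity.

\begin{definition}
{\bf (Support entropy)} Let $\M:=\{S\subseteq[p]: |S\cap g|\le s^g\ \forall g\in\G\}$ be the family of feasible supports. The support entropy of $\Omega$ is $H:=\ln|\M|$, and its sparsity is $k:=\max_{S\in\M}|S|$.
\end{definition}

The family $\M$ is closed under taking subsets, so $H\ge k\ln2$. Conversely, every family that is closed under subsets and contains the singletons arises from \eqref{eq:omega}: take its minimal non-members as groups, with $s^g=|g|-1$. The setting therefore includes the following models.
\begin{itemize}
\item {\bf Plain sparsity.} Here $H\sim k\ln(p/k)$ as $p/k\to\infty$. The number $2k\ln(p/k)$ is, to first order, both the threshold of $\ell_1$ minimization \citep{donoho2009} and the minimax denoising risk at unit noise \citep{donoho1992}.
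\item {\bf Several views.} Each view is a family of disjoint groups, such as the rows or the columns of a matrix. With three unrestricted views, the projection contains three-dimensional matching and is NP-hard.
\item {\bf Trees and graphs.} The support must lie in a small rooted subtree or connected subgraph. Here $H$ can be $O(k)$, and projection-based methods save a logarithmic factor over $\ell_1$ minimization.
\end{itemize}

Our main result is that the two classical formulas for plain sparsity hold for every model \eqref{eq:omega}, with $H$ in place of $k\ln(p/k)$ and a suitable norm in place of $\ell_1$. That is, as $H/k\to\infty$, the best convex regularizer has threshold $(2+o(1))H$, and its proximal operator is asymptotically minimax among all estimators. For every value of $H/k$, it is within a constant factor of the best stable decoder. Any loss of convex methods in these respects is thus due to the choice of regularizer or to computational limits, and never to convexity itself.

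We build the norm through its dual ball. Starting from a discretized dual ball of the usual atomic norm, we delete pieces until every face exposed by a feasible vector is large in Gaussian measure. This takes exponential time in general. For a TVCS, the integrality theorem of Yang et al.\ lets us replace the norm by an explicit weighted $\ell_1$ norm.

\section{Related Works}

Projection-based recovery is well understood in general. \citet{blumensath2009} and \citet{baraniuk2010} showed that $O(H)$ random measurements give a restricted isometry on the model, and the latter gave recovery algorithms that use exact projections. \citet{huang2011} obtained related bounds in terms of coding complexity. Approximate projections for trees and graphs are due to \citet{hegde2015a,hegde2015b}, and overlapping group sparsity is treated by \citet{jain2016}. Theorem~\ref{thm:uniform} shows that the order $H$ is necessary for each individual model \eqref{eq:omega}, and that a convex program attains it.

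Convex regularizers have mostly been analyzed one structure at a time. General recipes include atomic norms \citep{chandrasekaran2012}, relaxations of combinatorial penalties \citep{obozinski2012}, and convex envelopes of totally unimodular structures \citep{elhalabi2015}. The bound closest in form to ours is that of \citet{rao2011} for the latent group Lasso. That norm cannot serve for arbitrary overlaps and signals, as the example in Section~\ref{sec:construction} shows; see also \citet{richard2014}. \citet{traonmilin2024} ask which convex regularizer is best for a given model. For criteria based on restricted isometries, they answer this for sparsity, low rank, and sparsity in two levels. To our knowledge, it was not known whether every sparsity model has a convex regularizer of optimal order.

We also borrow several ideas. The pruning is a weighted form of the folklore argument that a graph of large average degree has a subgraph of large minimum degree. Its continuous version is modeled on the variational solution of Minkowski's problem \citep{schneider2014}. Lemma~\ref{lem:weights} is a variant of the random weighting inequality of \citet{barvinok2007}; see also \citet{hazan2012}. The denoising upper bound is the standard one for proximal operators \citep{oymak2016}. The lower bound passes from a divergence to a Bayes risk as in \citet{nilesweed2020}. Weighted $\ell_1$ recovery was studied by \citet{khajehnejad2011} and \citet{rauhut2016}, and maximum entropy estimates for the number of feasible sets by \citet{barvinok2010} and \citet{anari2018}.

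\section{Preliminary: Descent Cones and Gaussian Measurements}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. The vector $\xi$ is standard Gaussian, and $\gamma$ is its law. A Gaussian matrix has independent $N(0,1)$ entries. We write $y_S$ for $y$ with its entries outside $S$ set to zero, and $y(S):=\sum_{i\in S}y_i$.

For a convex function $R:\R^p\to\R$, the descent cone $D(R,w)$ consists of all $h$ such that $R(w+th)\le R(w)$ for some $t>0$. Define
\[
\delta(R,w):=\E\Big(\sup_{h\in D(R,w),\,\|h\|\le1}\ip{\xi}{h}\Big)^2,\qquad
d(R,w):=\E\dist^2(\xi,\partial R(w)).
\]
The first quantity is the statistical dimension of the cone. Every subgradient has nonpositive inner product with every descent direction, so $\delta(R,w)\le d(R,w)$. We use four standard facts.

\begin{itemize}
\item[(F1)] \citep[Theorems 6.1 and 7.1]{amelunxen2014} Let $X\in\R^{n\times p}$ be Gaussian, $\delta=\delta(R,\bar w)$, $\lambda>0$, and $q=4\exp(-\lambda^2/(8\delta+8\lambda))$. The probability that $\bar w$ is the unique solution of \eqref{eq:convex} is at least $1-q$ if $n\ge\delta+\lambda$, and at most $q$ if $n\le\delta-\lambda$.
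\item[(F2)] For a closed set $F$, we have $\E\dist^2(\xi,F)\le2\ln(1/\gamma(F))$. This is the transportation inequality of \citet{talagrand1996}, applied to $\gamma$ conditioned on $F$.
\item[(F3)] (Gaussian concentration) If $f_1,\dots,f_N$ are $1$-Lipschitz, then each $f_j(\xi)$ has variance at most $1$, and $\E\max_jf_j(\xi)\le\max_j\E f_j(\xi)+\sqrt{2\ln N}$.
\item[(F4)] \citep{gordon1988} For a set $T$ of unit vectors and a Gaussian $X\in\R^{n\times p}$, with probability at least $1-e^{-t^2/2}$ we have $\inf_{h\in T}\|Xh\|\ge\sqrt{n-1}-\E\sup_{h\in T}\ip{\xi}{h}-t$.
\end{itemize}

\section{Optimal Regularizer}

This section constructs the norm, states the senses in which it is optimal, and then specializes to the TVCS. The proofs are in the supplementary material.

\subsection{Construction by Pruning}\label{sec:construction}

The natural candidate is the atomic norm generated by the unit vectors of $\Omega$. Its dual ball is $\{y:\|y_S\|\le1\ \forall S\in\M\}$. This candidate fails even for plain sparsity with $k\ge2$. At $\bar w=e_1$ its only subgradient is $e_1$, so the closed descent cone is a half-space and $\delta=p-1/2$.

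The cause is that a feasible vector exposes a small face of the dual ball. We remove all such faces. Removing one may create others, but a counting argument shows that the process stops early. Put
\[
r:=3\sqrt k+3\sqrt H,\qquad N:=\exp\big(H+4k+3\sqrt{kH}\big).
\]
Give each $z\in\Z^p$ the \emph{mass} $\gamma(Q_z)$, where $Q_z:=z+[-\frac12,\frac12]^p$. A \emph{cell} of a set $Z\subseteq\Z^p$ is a subset $\{z\in Z:z_S=u\}$, where $S\in\M$ and $u$ is an integer vector supported in $S$.

\begin{enumerate}
\item Start with the finite set $Z=\{z\in\Z^p:\|z_S\|\le r\ \forall S\in\M\}$.
\item Delete from $Z$, simultaneously, all nonempty cells of mass less than $1/(4N)$. Repeat until there is no such cell.
\item Output $R_\star(w):=\max_{z\in Z}\ip{z}{w}+\frac12\|w\|_1$.
\end{enumerate}

\begin{lemma}\label{lem:prune}
The function $R_\star$ is a polyhedral norm. There is a family $\mathcal F$ of at most $N$ closed sets, each of Gaussian measure at least $1/(4N)$, with the following property. For every $w\in\Omega$, some $F\in\mathcal F$ satisfies $\dist(y,\partial R_\star(w))\le\sqrt k$ for all $y\in F$.
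\end{lemma}

The norm depends only on $\G$ and $s$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\G$ and $s$, the following hold.
\begin{itemize}
\item[(a)] Every $w\in\Omega$ satisfies $\sqrt{\delta(R_\star,w)}\le\sqrt{d(R_\star,w)}\le\sqrt{2H}+C\sqrt k$.
\item[(b)] For every convex $R:\R^p\to\R$, some $w\in\Omega$ satisfies $\sqrt{\delta(R,w)}\ge\sqrt{2H}-C\sqrt k$.
\end{itemize}
Consequently, $\inf_R\sup_{w\in\Omega}\delta(R,w)=2H+O(\sqrt{kH})$.
\end{theorem}

There is no condition on the number of groups, on their overlaps, or on the magnitudes of the nonzero entries. Together with (F1), the theorem gives a sharp threshold.

\begin{corollary}\label{cor:threshold}
Let $\eta\in(0,1)$, suppose $H\ge Ck/\eta^2$, and let $X\in\R^{n\times p}$ be Gaussian. If $n\ge(2+\eta)H$, then each $\bar w\in\Omega$ is the unique solution of \eqref{eq:convex} for $R=R_\star$ with probability at least $1-4e^{-\eta^2H/256}$. If $n\le(2-\eta)H$, then for every convex $R$ some $\bar w\in\Omega$ is the unique solution with probability at most $4e^{-\eta^2H/256}$.
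\end{corollary}

\subsection{Optimality among All Methods}

We now compare $R_\star$ with arbitrary methods, including those based on projection. The first comparison concerns noisy measurements, with one matrix serving all signals.

\begin{theorem}\label{thm:uniform}
(a) Let $X\in\R^{n\times p}$ be Gaussian with $n\ge CH$. With probability at least $1-e^{-n/32}$, the following holds for all $\bar w\in\R^p$, $b$ and $\varepsilon$ with $\|X\bar w-b\|\le\varepsilon$. Every minimizer $\hat w$ of $R_\star$ over $\{w:\|Xw-b\|\le\varepsilon\}$ satisfies
\[
\|\hat w-\bar w\|\le\frac{4\varepsilon}{\sqrt n}+\frac2{\sqrt H}\min_{w\in\Omega}R_\star(\bar w-w).
\]
(b) Let $X\in\R^{n\times p}$ be any matrix with $\|Xw\|\le\|w\|$ on $\Omega$. Suppose that for each $\varepsilon>0$ some decoder recovers every $\bar w\in\Omega$ to within $\kappa\varepsilon$ from any $b$ with $\|X\bar w-b\|\le\varepsilon$. Then $n\ge H/(72\ln(1+8\kappa))$.
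\end{theorem}

After division by $2\sqrt n$, the matrix in (a) meets the hypotheses of (b) with $\kappa=8$, with high probability. Stable recovery therefore takes $\Theta(H)$ measurements for every model \eqref{eq:omega}. For denoising, the comparison is exact in the leading constant.

\begin{theorem}\label{thm:denoise}
Let $v=\bar w+\sigma\xi$ with $\bar w\in\Omega$. The estimator $\hat w=\argmin_w\frac12\|w-v\|^2+\sigma R_\star(w)$ satisfies
\[
\E\|\hat w-\bar w\|^2\le\sigma^2\big(2H+C\sqrt{kH}\big).
\]
Every estimator $\tilde w(v)$ satisfies $\sup_{\bar w\in\Omega}\E\|\tilde w-\bar w\|^2\ge\sigma^2\big(2H-Ck^{1/4}H^{3/4}\big)$.
\end{theorem}

The projection of $v$ onto $\Omega$ need not attain this constant. Take plain sparsity with $k=1$ and a spike slightly below $\sigma\sqrt{2\ln p}$. The projection misses the spike and keeps a noise coordinate, so its loss is close to $4\sigma^2\ln p$.

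\subsection{Polynomial-Time Regularizer for TVCS}

Suppose that each coordinate lies in at most $\Delta\ge1$ groups. Let
\[
P:=\{x\in[0,1]^p:x(g)\le s^g\ \forall g\in\G\}
\]
be the polytope of the linear programming relaxation of the projection. Let $\alpha$ be its integrality gap, that is, the least number such that $\max_{x\in P}\ip cx\le\alpha\max_{S\in\M}c(S)$ for all $c\ge0$. For a TVCS we may take $\Delta=3$. Moreover, all vertices of $P$ are then integral \citep[Theorem 2]{yang2017}, so $\alpha=1$.

Assign a price $y_g\ge0$ to each group, and define
\[
\omega_i:=\sum_{g\ni i}y_g,\qquad
\Phi(y):=\sum_{g\in\G}s^gy_g+\sum_{i=1}^pe^{-\omega_i},\qquad
R_y(w):=\sum_{i=1}^p\sqrt{1+2\omega_i}\,|w_i|.
\]

\begin{theorem}\label{thm:tvcs}
For all $y\ge0$ and $w\in\Omega$, we have $d(R_y,w)\le2k+2\Phi(y)$. Furthermore, $\alpha\le\Delta$ and
\[
H\le\min_{y\ge0}\Phi(y)\le\alpha\big(H+C\sqrt{kH}+Ck\ln\Delta\big).
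\]
In particular, for a TVCS one can compute in polynomial time a weighted $\ell_1$ norm that may replace $R_\star$ in Theorem~\ref{thm:main}, Corollary~\ref{cor:threshold} and Theorem~\ref{thm:denoise}.
\end{theorem}

The prices are computed once, before any data are seen. After that, the asymptotically minimax estimator for a TVCS is coordinatewise soft thresholding, which takes $O(p)$ time. For any fixed number of views, the same recipe gives recovery from $O(H)$ measurements in polynomial time, even though the projection is NP-hard.

\section{Applications}

\subsection{Row and Column Budgets}

Consider $m\times m$ matrices with at most $s$ nonzeros in each row and column, which is the gene network model of \citet{yang2017}. The function $\Phi$ is minimized by the price $\ln(m/s)$ on the rows and zero elsewhere. Hence $H\sim ms\ln(m/s)$ as $m/s\to\infty$, and plain $\ell_1$ is asymptotically optimal. To first order, equal row and column budgets add nothing to the overall sparsity constraint. For unequal budgets, $\min\Phi$ quantifies the gain.

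\subsection{Trees and Graphs}

A binary tree has at most $4^k$ rooted subtrees with $k$ nodes, so the supports contained in them have $H\le k\ln8$. A graph of maximum degree $D$ has at most $p(eD)^k$ connected sets of size $k$, so there $H\le k\ln(2eD)+\ln p$. By Theorem~\ref{thm:uniform}, norm minimization recovers all such signals from $O(k)$ and $O(k\ln(2D)+\ln p)$ measurements, respectively.

\subsection{Unions of Subspaces}

The cubes of Section~\ref{sec:construction} are tied to the coordinate axes. A variational form of the pruning removes this restriction.

\begin{theorem}\label{thm:subspaces}
Let $V_1,\dots,V_N$ be arbitrary subspaces of $\R^p$ of dimension at most $k$, where $1\le k<p$. There is a norm $R$ such that
\[
\sqrt{d(R,w)}\le\sqrt{2\ln N}+C\sqrt k\qquad\text{for all } w\in V_1\cup\dots\cup V_N.
\]
\end{theorem}

For example, take any dictionary with $L$ atoms, however coherent. As $L/k\to\infty$, some norm recovers each combination of $k$ atoms from $(2+o(1))k\ln(L/k)$ Gaussian measurements. Likewise, some norm recovers each piecewise constant vector with $k$ jumps from $O(k\ln(ep/k))$ measurements. In the worst case, total variation needs order $\sqrt{kp}$ measurements, up to logarithmic factors \citep{cai2015}.

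\section{Conclusion}

For arbitrary overlapped cardinality constraints, the support entropy $H$ determines the order of the number of measurements needed for stable recovery. When $H/k\to\infty$, it also determines the best convex threshold $2H$ and the minimax risk $2\sigma^2H$. A single norm attains all three. For a TVCS, an efficiently computable weighted $\ell_1$ norm attains the last two. We do not determine the exact constants when $H/k$ is bounded. It also remains open whether every model with an efficient projection has an efficiently computable norm of optimal order.

\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}

We use $1\le k\le H/\ln2$ without further comment. Write
\[
m(\xi):=\max_{S\in\M}\|\xi_S\|,\qquad U:=\{w\in\Omega:\|w\|\le1\}.
\]
Then $m(\xi)=\max_{w\in U}\ip\xi w$, and (F3) gives $\E m\le\sqrt k+\sqrt{2H}$.

\section{Proof of Lemma~\ref{lem:prune}}

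\paragraph{The initial set.} It is finite because all singletons belong to $\M$. By Markov's inequality, $m(\xi)\le2\sqrt k+2\sqrt{2H}$ with probability at least $1/2$. On this event, the integer point $z$ nearest to $\xi$ satisfies $\|z_S\|\le m(\xi)+\sqrt k/2\le r$ for all $S\in\M$. So the initial set has mass at least $1/2$.

\paragraph{The number of cells.} If the cell of the pair $(S,u)$ is initially nonempty, then $\|u\|_1\le\sqrt k\,r$. For a fixed $S$, the number of such $u$ is at most
\[
e^{\sqrt k\,r}\Big(\sum_{j\in\Z}e^{-|j|}\Big)^k\le e^{\sqrt k\,r+k}=e^{4k+3\sqrt{kH}}.
\]
Hence at most $N$ pairs ever have a nonempty cell.

\paragraph{The final set.} Once the cell of a pair is deleted, it stays empty. Each pair therefore accounts for less than $1/(4N)$ of deleted mass, and the final set $Z$ has mass at least $1/4$. In particular, it is nonempty. Every round preserves the symmetry $Z=-Z$, so $R_\star$ is a polyhedral norm. It is the support function of $B:=\bigcup_{z\in Z}Q_z$. Thus every $y\in B$ with $\ip yw=R_\star(w)$ belongs to $\partial R_\star(w)$.

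\paragraph{The faces.} For each nonempty cell of the final set, put
\[
F(S,u):=\bigcup\{Q_z:z\in Z,\ z_S=u\}.
\]
These sets form $\mathcal F$. By the stopping rule, each has measure at least $1/(4N)$.

Let $w\in\Omega$ have support $S$. Let $z^*$ maximize $\ip zw$ over $Z$, and put $u=z^*_S$. Given $y\in F(S,u)$, define $y'$ by replacing $y_i$ with $u_i+\frac12\sign(w_i)$ for each $i\in S$. Then $y'$ lies in the same cube as $y$, and $\|y-y'\|\le\sqrt k$. Moreover, $\ip{y'}w=\ip{z^*}w+\frac12\|w\|_1=R_\star(w)$. Hence $y'\in\partial R_\star(w)$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}

For part (a), Lemma~\ref{lem:prune} gives $F\in\mathcal F$ with $\dist(\xi,\partial R_\star(w))\le\dist(\xi,F)+\sqrt k$. By (F2),
\[
\sqrt{d(R_\star,w)}\le\sqrt{2\ln(4N)}+\sqrt k\le\sqrt{2H}+C\sqrt k.
\]
For part (b) we need two lemmas.

\begin{lemma}\label{lem:weights}
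Let $\M$ be a nonempty family of subsets of $[p]$ that is closed under taking subsets. Let $\lambda>0$, and let $\zeta_1,\dots,\zeta_p$ be independent integrable variables with $\E(\zeta_i-a)_+\ge\lambda e^{-a}$ for all $a\ge0$. Then
\[
\E\max_{S\in\M}\zeta(S)\ge\ln\sum_{S\in\M}\lambda^{|S|}.
\]
\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Let $\M_0=\{S\in\M:p\notin S\}$ and $\M_1=\{S\setminus\{p\}:p\in S\in\M\}$. Both are closed under subsets, and $\M_1\subseteq\M_0$. If $\M_1$ is empty, apply the induction hypothesis to $\M_0$. Otherwise put $A_j=\ln\sum_{S\in\M_j}\lambda^{|S|}$, so that $A_0\ge A_1$. Condition on $\zeta_p$, and use Jensen's inequality and the induction hypothesis:
\[
\E\max_{S\in\M}\zeta(S)\ge\E\max(A_0,\zeta_p+A_1)\ge A_0+\lambda e^{A_1-A_0}\ge\ln\big(e^{A_0}+\lambda e^{A_1}\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:colors}
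Color the coordinates uniformly at random with $t\ge1$ colors, independently of each other and of $\xi$. Let $m_j$ be the maximum of $\|\xi_S\|$ over the sets $S\in\M$ whose elements all have color $j$. Then
\[
\E m_j^2\ge\frac2{1+1/t}\Big(H-k\ln\big(4t^{3/2}\big)\Big).
\]
\end{lemma}
\begin{proof}
For $a\ge0$ we have $(a+t^{-1/2})^2\le(1+1/t)a^2+2$. Integrating the Gaussian density over $a\le|x|\le a+t^{-1/2}$ gives
\[
\Prob(|\xi_i|\ge a)\ge\frac{2}{e\sqrt{2\pi t}}\,e^{-(1+1/t)a^2/2}\ge\frac1{4\sqrt t}\,e^{-(1+1/t)a^2/2}.
\]
Let $\zeta_i=(1+1/t)\xi_i^2/2$ if $i$ has color $j$, and $\zeta_i=0$ otherwise. With $\lambda=1/(4t^{3/2})$, we get $\Prob(\zeta_i>a)\ge\lambda e^{-a}$ for $a\ge0$. Hence $\E(\zeta_i-a)_+\ge\lambda e^{-a}$. Since $\M$ is closed under subsets, $\max_{S\in\M}\zeta(S)=(1+1/t)m_j^2/2$. Now apply Lemma~\ref{lem:weights}, using $\sum_{S\in\M}\lambda^{|S|}\ge e^H\lambda^k$.
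\end{proof}

\begin{proof}[Proof of part (b)]
Let $w$ maximize $R$ over the compact set $U$. By convexity, $R\le R(w)$ on $\conv U$. So $z-w\in D(R,w)$ for every $z\in\conv U$. We look for such a point $z$ that is short but correlates well with $\xi$.

Take $t=\lceil H/k\rceil$ in Lemma~\ref{lem:colors}, and let $S_j$ attain $m_j$. These sets are disjoint. Put
\[
\bar m:=\Big(\frac1t\sum_{j=1}^tm_j^2\Big)^{1/2},\qquad z:=\frac1{t\bar m}\sum_{j=1}^t\xi_{S_j},
\]
where $\bar m>0$ almost surely. Since $\sum_jm_j\le t\bar m$ and $0\in U$, we have $z\in\conv U$. Also $\|z\|=t^{-1/2}$ and $\ip\xi z=\bar m$. As $\|z-w\|\le1+t^{-1/2}$, it follows that
\[
\bar m\le(1+t^{-1/2})\sup_{h\in D(R,w),\,\|h\|\le1}\ip\xi h+|\ip\xi w|.
\]
The vector $w$ is not random, so taking $L^2$ norms gives
\[
\sqrt{\E m_1^2}\le(1+t^{-1/2})\sqrt{\delta(R,w)}+1.
\]
We have $H/k\le t\le3H/k$. Lemma~\ref{lem:colors} thus gives $\E m_1^2\ge2H-C\sqrt{kH}$, and so $\sqrt{\E m_1^2}\ge\sqrt{2H}-C\sqrt k$. Since $t^{-1/2}\le\sqrt{k/H}$, the claim follows.
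\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The assumption on $H/k$ makes the error terms of Theorem~\ref{thm:main}, after squaring, at most $\eta H/2$. In the first case $\delta\le(2+\eta/2)H$, and we apply (F1) with $\lambda=\eta H/2$. In the second case $\delta\ge(2-\eta/2)H$, so $n\le(1-\eta/4)\delta$, and we apply (F1) with $\lambda=\eta\delta/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

\paragraph{Part (a).} Let $T$ be the set of unit vectors $h$ for which some $w\in\Omega$ satisfies $\ip yh\le\sqrt H$ for all $y\in\partial R_\star(w)$. For $h\in T$ and such a $w$, Lemma~\ref{lem:prune} gives
\[
\ip\xi h\le\sqrt H+\dist(\xi,\partial R_\star(w))\le\sqrt H+\sqrt k+\max_{F\in\mathcal F}\dist(\xi,F).
\]
By (F2) and (F3), the expectation of the right side is at most $\sqrt H+\sqrt k+2\sqrt{2\ln(4N)}\le C\sqrt H$. Apply (F4) with $t=\sqrt n/4$. If $n$ is at least a large enough multiple of $H$, then with probability at least $1-e^{-n/32}$ we have $\|Xh\|\ge\sqrt n/2$ for all $h\in T$.

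On this event, put $h=\hat w-\bar w$. Take any $w\in\Omega$, and put $\rho=R_\star(\bar w-w)$. We have $R_\star(\hat w)\le R_\star(\bar w)$, so every $y\in\partial R_\star(w)$ satisfies
\[
\ip yh\le R_\star(w+h)-R_\star(w)\le R_\star(\hat w)+\rho-R_\star(w)\le2\rho.
\]
Thus either $\|h\|\le2\rho/\sqrt H$, or $h/\|h\|\in T$. In the latter case, $\|Xh\|\le2\varepsilon$ gives $\|h\|\le4\varepsilon/\sqrt n$.

\paragraph{Part (b).} For $w,w'\in\Omega$, apply the decoders to the midpoint of $Xw$ and $Xw'$. This shows that $\|w-w'\|\le\kappa\|Xw-Xw'\|$. Let $\mathcal N$ be a maximal $1/4$-separated subset of $U$. Its image under $X$ is a $1/(4\kappa)$-separated subset of the unit ball of $\R^n$. Comparing volumes gives $|\mathcal N|\le(1+8\kappa)^n$.

Each $w\in U$ equals $w'+h$, where $w'\in\mathcal N$, $\|h\|\le1/4$, and $h$ is supported on a union of two members of $\M$. Hence $\ip\xi h\le m(\xi)/2$, and therefore $m(\xi)\le2\max_{w'\in\mathcal N}\ip\xi{w'}$. By (F3),
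\[
(\E m)^2\le8n\ln(1+8\kappa).
\]
Lemma~\ref{lem:colors} with $t=1$ gives $\E m^2\ge H-k\ln4$. Also $\E m^2\ge k$, so $H\le3\,\E m^2$. Finally, $m$ has variance at most $1$ and $(\E m)^2\ge(\E|\xi_1|)^2=2/\pi$, so $\E m^2\le3(\E m)^2$. Together these give $H\le72n\ln(1+8\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:denoise}}

By scaling, we may take $\sigma=1$.

\paragraph{Upper bound.} We have $v-\hat w\in\partial R_\star(\hat w)$. For any $y\in\partial R_\star(\bar w)$, monotonicity of the subdifferential gives $\ip{v-\hat w-y}{\hat w-\bar w}\ge0$. Hence $\|\hat w-\bar w\|\le\|\xi-y\|$. The risk is therefore at most $d(R_\star,\bar w)$, and Theorem~\ref{thm:main}(a) applies.

\paragraph{A prior.} Draw $S$ uniformly from $\M$. Let $q_i:=\Prob(i\in S\mid S\cap[i-1])$, which is a function of $S\cap[i-1]$. Define $W\in\Omega$ by
\[
W_i:=\sqrt{2\ln(1/q_i)}\quad\text{for } i\in S,\qquad W_i:=0\quad\text{otherwise}.
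\]
Put $A:=\E\|W\|^2=2\sum_i\E[q_i\ln(1/q_i)]$. The binary entropy of $q$ lies between $q\ln(1/q)$ and $q\ln(1/q)+q$, and $\sum_i\E q_i\le k$. The chain rule for the entropy of $S$ thus gives
\[
2H-2k\le A\le2H.
\]

\paragraph{The observation is close to pure noise.} Let $K$ be the Kullback--Leibler divergence of the law of $V=W+\xi$ from $\gamma$. Given $S\cap[i-1]$, the variable $V_i$ is independent of $V_1,\dots,V_{i-1}$. Its conditional law is $(1-q)N(0,1)+qN(\mu,1)$, where $q=q_i$ and $\mu^2=2\ln(1/q)$. For $q=0$ this is read as $N(0,1)$.

The density of this mixture relative to $N(0,1)$ is $\ell(x)=1-q+qe^{\mu x-\mu^2/2}$. Jensen's inequality gives $\E\ln\ell(\xi_i)\le0$. The divergence of the mixture from $N(0,1)$ is therefore at most
\[
q\,\E\ln\ell(\mu+\xi_i)\le q\,\E\ln\big(1+e^{\mu\xi_i}\big)\le q(1+\mu/2).
\]
By the chain rule and the convexity of the divergence,
\[
K\le k+\tfrac12\E\|W\|_1\le k+\tfrac12\sqrt{kA}\le C\sqrt{kH}.
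\]

\paragraph{The Bayes risk.} Let $M(t)$ be the minimum mean squared error for estimating $W$ from $\sqrt t\,W+\xi$. It is nonincreasing and at most $A$. The mutual information of $W$ and $V$ equals $A/2-K$. By the identity of \citet{guo2005}, it also equals $\frac12\int_0^1M(t)\,dt$. So for $0<\eta<1$,
\[
\eta\big(A-M(1-\eta)\big)\le\int_0^1\big(A-M(t)\big)\,dt=2K.
\]
The prior $\sqrt{1-\eta}\,W$ is supported on $\Omega$, and its Bayes risk is $(1-\eta)M(1-\eta)\ge A-\eta A-2K/\eta$. Taking $\eta=\frac12(k/H)^{1/4}$ proves the lower bound. \qed

\section{Proof of Theorem~\ref{thm:tvcs}}

\paragraph{Bounds valid for all prices.} Every $S\in\M$ satisfies $\omega(S)\le\sum_gs^gy_g$. Hence
\[
|\M|\,e^{-\sum_gs^gy_g}\le\sum_{S\subseteq[p]}e^{-\omega(S)}=\prod_i(1+e^{-\omega_i}),
\]
which gives $H\le\Phi(y)$. Next let $w\in\Omega$ have support $S$, and put $a_i=\sqrt{1+2\omega_i}$. Since $\E(|\xi_i|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$,
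\[
d(R_y,w)=\sum_{i\in S}(1+a_i^2)+\sum_{i\notin S}\E(|\xi_i|-a_i)_+^2\le2k+2\Phi(y).
\]

\paragraph{The integrality gap.} This is the usual greedy argument. Given $c\ge0$, scan the coordinates in decreasing order of $c_i$, and add each to $S$ if $S$ stays feasible. For a level set $I=\{i:c_i>a\}$, the set $S\cap I$ is a maximal feasible subset of $I$. So every element of $I\setminus S$ lies in a group whose budget is exhausted by $S\cap I$.

For $x\in P$, it follows that $x(I)$ is at most the total budget of the exhausted groups, plus the number of elements of $S\cap I$ lying in none of them. This sum is at most $\Delta|S\cap I|$. Integrating over $a\ge0$ gives $\alpha\le\Delta$.

\paragraph{The optimal prices.} The function $\Phi$ is convex and coercive on $y\ge0$. Let $y$ be a minimizer, and put $z_i=e^{-\omega_i}$. The optimality conditions say that $z(g)\le s^g$, with equality if $y_g>0$. Thus $z\in P$, so $\sum_iz_i\le\alpha k$, and
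\[
\Phi(y)=L+\sum_iz_i\le L+\alpha k,\qquad\text{where } L:=\sum_iz_i\omega_i.
\]
We bound $L$ by comparing the integral and fractional optima for a random objective. Let $c_1,\dots,c_p$ be independent exponential variables of mean one. For $0<\beta<1$, the moment generating function gives
\[
\E\max_{S\in\M}c(S)\le\frac{H-k\ln(1-\beta)}\beta\le\frac H\beta+\frac k{1-\beta}.
\]
Optimizing over $\beta$ and using the definition of $\alpha$, we obtain
\begin{equation}
\E\max_{x\in P}\ip cx\le\alpha\big(\sqrt H+\sqrt k\big)^2. \label{eq:lpupper}
\end{equation}

Put $\theta=k/(16\Delta^2H)<1$ and $\tau=\ln(1/\theta)$. Let $Y_i=\theta$ if $\omega_i>\tau$ and $c_i\ge\omega_i-\tau$, and let $Y_i=0$ otherwise. Then $\E Y_i=z_i$ whenever $\omega_i>\tau$. Define $x\in P$ by
\[
x_i:=\frac{Y_i}{\max\{1,\ \max_{g\ni i}Y(g)/s^g\}}\ \ge\ Y_i\Big(1-\sum_{g\ni i}\big(Y(g)/s^g-1\big)_+\Big).
\]
For $g\ni i$, the sum $Y(g)-Y_i$ is independent of $Y_i$. It has mean at most $s^g$ and variance at most $\theta s^g$. So for $\omega_i>\tau$,
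\[
\E\big[(Y(g)/s^g-1)_+\mid Y_i=\theta\big]\le\frac{\theta+\sqrt{\theta s^g}}{s^g}\le2\sqrt\theta,
\]
and hence $\E x_i\ge(1-2\Delta\sqrt\theta)z_i$. Here $2\Delta\sqrt\theta=\frac12\sqrt{k/H}<0.61$. Since $c_ix_i\ge(\omega_i-\tau)_+x_i$,
\[
\E\ip cx\ge\Big(1-\tfrac12\sqrt{k/H}\Big)\sum_iz_i(\omega_i-\tau)_+\ge\Big(1-\tfrac12\sqrt{k/H}\Big)(L-\alpha k\tau).
\]
Combining this with \eqref{eq:lpupper} yields
\[
L\le\alpha k\ln\frac{16\Delta^2H}k+\alpha\Big(1+2\sqrt{k/H}\Big)\big(\sqrt H+\sqrt k\big)^2\le\alpha\big(H+C\sqrt{kH}+Ck\ln\Delta\big).
\]

\paragraph{The TVCS.} Since $\Phi(0)=p$, a minimizer lies in $[0,p]^{\G}$. The ellipsoid method finds $y$ with $\Phi(y)\le\min\Phi+1$ in polynomial time. With $\alpha=1$ and $\Delta=3$, this gives $d(R_y,w)\le2H+C\sqrt{kH}$ on $\Omega$. This is the bound of Theorem~\ref{thm:main}(a), which is the only property of the norm $R_\star$ used in Corollary~\ref{cor:threshold} and Theorem~\ref{thm:denoise}. \qed

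\section{Proof of Theorem~\ref{thm:subspaces}}

By enlarging the subspaces, we may assume that each has dimension exactly $k$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Put $r=3\sqrt k+3\sqrt{2\ln N}$ and
\[
B_0:=\{y:\|y\|\le3\sqrt p,\ \|\Pi_jy\|\le r\ \forall j\}.
\]
By (F3) and Markov's inequality, $\gamma(B_0)\ge1-\frac19-\frac13>\frac12$. A $k$-dimensional ball of radius $r$ has volume at most $\nu:=(2\pi er^2/k)^{k/2}$. Put $\lambda=1/(4N\nu)$.

\paragraph{The dual ball.} Among the nonempty compact convex sets $B=-B\subseteq B_0$, choose one that maximizes
\[
J(B):=\gamma(B)-\lambda\sum_{j=1}^N\vol_k(\Pi_jB).
\]
A maximizer exists by Blaschke's selection theorem, since $J$ is continuous on compact convex sets in the Hausdorff metric. We have $\gamma(B)\ge J(B)\ge J(B_0)\ge1/4$. So $B$ has nonempty interior, and $R(w):=\max_{y\in B}\ip yw$ is a norm.

Fix $j$, and let $K=\Pi_jB$. For $u\in K$, define
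\[
F_u:=\{y\in V_j^\perp:u+y\in B\},\qquad f(u):=(2\pi)^{-k/2}e^{-\|u\|^2/2}\,\gamma_\perp(F_u),
\]
where $\gamma_\perp$ is the standard Gaussian measure on $V_j^\perp$. Because $B$ is closed, the reverse Fatou lemma shows that $f$ is upper semicontinuous.

\paragraph{Every exposed face is large.} We claim that for each $w\in V_j$, some maximizer $u$ of $\ip w\cdot$ over $K$ has $f(u)\ge\lambda$.

Suppose first that the maximizer $u$ is unique, so that $w\ne0$. For $0<t<R(w)$, put
\[
K_t:=\{u'\in K:\ip w{u'}>R(w)-t\},\qquad B_t:=\{y\in B:|\ip wy|\le R(w)-t\}.
\]
Passing from $B$ to $B_t$ lowers the Gaussian measure by $2\int_{K_t}f$. It lowers the volume of the $j$-th projection by $2\vol_k(K_t)>0$, and it enlarges no other projection. Since $J(B_t)\le J(B)$, we get $\int_{K_t}f\ge\lambda\vol_k(K_t)$. Hence some $u_t\in K_t$ has $f(u_t)\ge\lambda$. As $t\to0$, uniqueness forces $u_t\to u$, and upper semicontinuity gives $f(u)\ge\lambda$.

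The support function of $K$ is differentiable almost everywhere in $V_j$, so the vectors with a unique maximizer are dense there. Given any $w\in V_j$, approximate it by such vectors, and pass to a convergent subsequence of their maximizers. The limit $u$ maximizes $\ip w\cdot$ over $K$, and again $f(u)\ge\lambda$. This proves the claim.

\paragraph{The distance.} For this $u$ we have $u+F_u\subseteq\partial R(w)$. Applying (F2) in $V_j^\perp$ gives
\begin{align*}
d(R,w)&\le k+\|u\|^2+2\ln\frac1{\gamma_\perp(F_u)}=k-k\ln(2\pi)+2\ln\frac1{f(u)}\\
&\le2\ln(4N)+2k+k\ln(r^2/k).
\end{align*}
Finally, $k\ln(r^2/k)\le2r\sqrt k=6k+6\sqrt{2k\ln N}$. Thus $d(R,w)\le(\sqrt{2\ln N}+C\sqrt k)^2$. \qed

\end{document}
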